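# THE APPROXIMATION COST OF SPARSE STOCHASTIC TRANSITIONS IN ONLINE REINFORCEMENT LEARNING WITH ALL-POLICY LINEAR Q-REALIZABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $d$ known features approximate the action values of every policy to within $\kappa$, and that each transition puts mass at least $1-\upsilon$ on at most $K\le d$ states. We ask how much value an online learner must lose if its episode budget is polynomial in $d$ and the horizon $H$, with no dependence on the number of actions. For deterministic transitions the answer is $H\sqrt d\,\kappa$, up to logarithms. For stochastic transitions we give an algorithm with loss

$$O\big(H\sqrt d\,K^{1/4}\kappa+H^2\upsilon\big)+\varepsilon .$$

We prove a lower bound of order $H\sqrt d\,K^{1/4}\kappa$, up to logarithms, when sparsity is required only at reachable pairs, or when features are revealed only at visited states. Under exactly the hypotheses of the upper bound, we prove a lower bound of order $H(\sqrt d+d^{1/4}\sqrt K)\kappa$. Branching therefore raises the attainable error itself, a cost that a learner with resets does not pay. Our algorithm is sample-efficient but not computationally efficient.

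## 1 INTRODUCTION

Features rarely represent value functions exactly, and learning amplifies their error. Call the smallest loss attainable with polynomially many samples the *error floor*. Under all-policy linear realizability with error $\kappa$, the floor is of order $H\sqrt d\,\kappa$ for a learner with a simulator (Du et al., 2020; Lattimore et al., 2020; Weisz et al., 2022). Ke et al. (2026) attain it online when transitions are deterministic.

Anonymous (2027) introduced the intermediate model of transitions with at most $K$ likely successors. Their polynomial-time algorithm has an approximation cost of $\widetilde O\big(A\min\{A,d\}H^3d^2(\kappa+H\upsilon)\big)$ per episode, where $A$ is the number of actions. They ask what dependence on $K$ is necessary and what the tail mass $\upsilon$ costs.

In their bound, $K$ affects only the speed of learning. We show that once there are too many actions to try them all, $K$ also affects how well one can learn.

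Our algorithm regresses the transition kernel on the features, although the kernel need not be linear. Each candidate value function then names the $K$ successors on which its prediction rests. States that are named often are few, and we treat them as extra coordinates. For states that are named rarely, many predictions can be tested through one modified policy, so they share a single approximation error. Balancing these two costs gives $K^{1/4}$.

**Contributions.**

1. **An action-free error bound.** Theorem 3.3 gives loss $O(H\sqrt dK^{1/4}\kappa+H^2\upsilon)$. For bounded $K$ and $\upsilon=0$ this is the optimal floor. The tail term has no factor of $d$ or $A$.
2. **A lemma for rarely shared successors.** Lemma 5.2 shows that transitions into states shared by at most a $1/C$ fraction of the data are linear up to error $O(\kappa\sqrt{d/C})$.
3. **Dependence on $K$ is necessary.** Theorem 3.4 gives two lower bounds that grow polynomially in $K$.
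4. **A separation from resets.** With $K=d^{\Omega(1)}$ successors at reachable pairs, resets can save superpolynomially many samples.

## 2 RELATED WORK

**All-policy linear realizability.** Table 1 lists the closest guarantees. Weisz et al. (2023) obtain polynomial online sample complexity for general transitions when $\kappa$ is inverse-polynomially small. Mhammedi (2025) gives an oracle-efficient method. The lower bounds of Du et al. (2020), Lattimore et al. (2020) and Weisz et al. (2022) also hold with a simulator, so they cannot exceed the $\sqrt d$ rate.

Table 1: Loss due to approximation, without logarithmic factors. The first row is for discounted problems with effective horizon $H$.

| Work | Setting | Loss |
|---|---|---|
| Weisz et al. (2022) | Resets, any transitions | $H\sqrt d\,\kappa$, optimal |
| Ke et al. (2026) | Online, deterministic | $\le H\sqrt d\,\kappa$ |
| Anonymous (2027) | Online, sparse | $\le A\min\{A,d\}H^3d^2(\kappa+H\upsilon)$ |
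| Theorem 3.3 | Online, sparse | $\le H\sqrt dK^{1/4}\kappa+H^2\upsilon$ |
| Theorem 3.4(a) | Online, sparse where reachable | $\ge H\sqrt dK^{1/4}\kappa$ |
| Theorem 3.4(b) | Online, sparse | $\ge H(\sqrt d+d^{1/4}\sqrt K)\kappa$ |

**Tools.** We eliminate candidates by average Bellman error, following Jiang et al. (2017), and count rounds by halving (Littlestone, 1988). The randomized policies in Lemma 5.1 come from the admissibility argument of Weisz et al. (2023). Separating a finite set of important successors is the idea behind the support cover of Anonymous (2027). Lemma 5.3 is a weighted form of the trace argument of Welch (1974).

Our hard instances let ordinary trajectories die out before any reward appears, as do those of Weisz et al. (2021) and Wang et al. (2021) for linear $Q^\star$. The additional task here is to keep the values of all policies nearly linear.

## 3 PROBLEM FORMULATION AND MAIN RESULTS

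**States, actions, and values.** The MDP has standard Borel layers $\mathcal S_1,\dots,\mathcal S_H$, a terminal layer $\mathcal S_{H+1}=\{\perp\}$, a finite action set $\mathcal A$, and an unknown initial distribution. Rewards lie in $[0,1]$. For a pair $x=(s,a)$, write $r(x)$ for the mean reward, $P_x$ for the next-state law, and $P_xf=\int f\,dP_x$. The quantities $Q_h^\pi$, $J(\pi)$, $Q_h^\star$ and $J^\star$ have their usual meanings. A state is *reachable* if some policy visits it with positive probability.

**Assumption 3.1 (Approximately linear action values).** There are measurable maps $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^d$ with $\|\phi_h\|_2\le1$, and numbers $B>0$ and $\kappa\in[0,H]$, with the following property. For every randomized Markov policy $\pi$ and layer $h$, some $w$ with $\|w\|_2\le B$ satisfies $\sup_x|Q_h^\pi(x)-\phi_h(x)^\top w|\le\kappa$.

Requiring this only for deterministic policies is equivalent (Anonymous, 2027, Lemma B.1).

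**Assumption 3.2 (Sparse transitions).** Every pair $x$ has a set $\mathcal N_x$ of at most $K$ states with $P_x(\mathcal N_x)\ge1-\upsilon$.

**Access model.** The learner knows the feature maps and $B,\kappa,K,\upsilon$. It interacts through complete episodes only, and its computation is unrestricted. It may output a distribution over policies, from which one is drawn at the start of an episode.

**Theorem 3.3 (Upper bound).** *Let Assumptions 3.1 and 3.2 hold with $K\le d$, and let $\varepsilon,\delta\in(0,1)$. Algorithm 1 uses $\mathrm{poly}(d,H,1/\varepsilon,\log(1/\delta))$ episodes. With probability at least $1-\delta$, its output satisfies*

$$J^\star-J(\widehat\pi)\le110\,H\sqrt d\,K^{1/4}\kappa+H^2\upsilon+\varepsilon. \tag{1}$$

**Theorem 3.4 (Lower bounds).** *There is a universal $c>0$ with the following property. Let $d\ge4$, $K\le d$, $\kappa\in[0,H]$ and $T\ge1$. Let $m$ be the least even integer with $2^m\ge256\,dHT$, and suppose $H\ge5m^5$. For every algorithm using at most $T$ episodes, there is a finite MDP with $2^m$ actions that satisfies Assumption 3.1 with $B=2H\sqrt d$ and on which*

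$$J^\star-\mathbb E J(\widehat\pi)\ge \frac{cH}{m^{11}}\min\{1,\Gamma\kappa\}. \tag{2}$$

*This holds in each of two forms:*

*(a) $\Gamma=\sqrt d\,K^{1/4}$, and every action at a reachable state has at most $K$ successors;*

*(b) $\Gamma=\sqrt d+d^{1/4}\sqrt K$, and every pair has at most $K$ successors.*

**Reading the bounds.** Part (a) has the rate of (1), but permits dense transitions at unreachable states. Deleting those states gives an instance of both assumptions. A learner that sees features only at visited states behaves identically on it. For such learners, which include those of Weisz et al. (2023), Ke et al. (2026) and Anonymous (2027), the rate in (1) therefore cannot be improved in an action-free bound.

Part (b) has exactly the hypotheses of Theorem 3.3. Up to logarithms, it matches (1) for polylogarithmic $K$ and for $K=d$, and is within a factor $d^{1/8}$ in between.

**Comparison with resets.** Put each layer's features in a separate block, and multiply the layer-$h$ reward by $(1-1/H)^{H-h}$. This gives a problem with discount $1-1/H$, dimension $dH$ and error at most $\kappa$. From a fixed initial state, the planner of Weisz et al. (2022) then has loss $\widetilde O(H^{3/2}\sqrt d\,\kappa)$ after $\mathrm{poly}(d,H,1/\kappa)$ simulator calls.

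Now take $K=d^{\Omega(1)}$, $T=\lfloor d^{\log d}\rfloor$, a large enough $H=\mathrm{polylog}(d)$, and $\kappa=d^{-1/2}K^{-1/4}$. With resets the loss is $d^{-\Omega(1)}$ at polynomial cost. By part (a), the online loss after $T$ episodes is still at least $1/\mathrm{polylog}(d)$. Part (b) gives the same separation for $K\ge d^{1/2+\Omega(1)}$, with $\kappa=1/\Gamma$.

## 4 ALGORITHM

The theorem of Kiefer and Wolfowitz (1960) gives a distribution on the closure of the feature set whose second moment $\Sigma_0$ satisfies $\sup\phi^\top\Sigma_0^\dagger\phi\le d$. Replace $\phi$ by $\Sigma_0^{\dagger/2}\phi/\sqrt d$. Then $\|\phi\|_2\le1$, and every linear function bounded by $2H$ has a coefficient of norm at most $2H\sqrt d$. We may therefore take $B=2H\sqrt d$. Put

$$\eta=\frac{\varepsilon}{110H\sqrt dK^{1/4}},\quad \bar\kappa=\kappa+\eta,\quad C=\Big\lceil\frac d{\sqrt K}\Big\rceil,\quad L=\frac{7B^2}{\eta^2},\quad p=\frac{\eta^2}{L^3}.$$

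Let $\Theta$ be the $H$-fold product of an $\eta$-net of the radius-$B$ ball, so that $\log|\Theta|\le dH\log(1+2B/\eta)$. A candidate $\theta\in\Theta$ defines

$$\widehat Q_h^\theta=\phi_h^\top\theta_h,\qquad \widehat V_h^\theta=\max_a\widehat Q_h^\theta(\cdot,a),\qquad \mathrm{val}(\theta)=\mathbb E\widehat V_1^\theta(S_1),$$

and a greedy policy $\pi_\theta$. We set $\phi_{H+1}=0$ and $\theta_{H+1}=0$. All ties are broken by a fixed rule.

### 4.1 Predicted successors

Fix a distribution $\nu$ on $\Theta$ and a layer $h$, and write $\phi=\phi_h$. Draw $\vartheta\sim\nu$ and run $\pi_\vartheta$. Put $X=(S_h,A_h)$, $S'=S_{h+1}$ and $\omega=(\vartheta,X)$. Expectations below refer to this experiment. Define

$$\Sigma=\mathbb E[\phi(X)\phi(X)^\top]+(\eta/B)^2I,\qquad \ell(x)=\|\phi(x)\|_{\Sigma^{-1}},\qquad \lambda=1+\ell(X)^2/d.$$

Then $\ell\le B/\eta$, $\mathbb E\ell(X)^2\le d$ and $\mathbb E\lambda\le2$. The regressed kernel and its error are the signed measures

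$$\widetilde P_xf=\phi(x)^\top\Sigma^{-1}\mathbb E[\phi(X)f(S')],\qquad D_x=\widetilde P_x-P_x.$$

By Cauchy–Schwarz, the total variation norm of $\widetilde P_x$ is at most $\ell(x)$.

Fix a default action $a_0$. On $\mathcal S_{h+1}$, define a feature difference and the predicted gain over the default:

$$\psi_\theta(s)=\phi_{h+1}(s,\pi_\theta(s))-\phi_{h+1}(s,a_0),\qquad g_\theta=\theta_{h+1}^\top\psi_\theta\in[0,2B].$$

Let $\mathfrak m_{\theta,x}$ be the positive part of the signed measure $g_\theta\,d\widetilde P_x$. The algorithm constructs *predicted supports* $N(\theta,x)$ of size at most $K$ with

$$\mathfrak m_{\theta,x}(N(\theta,x))\ge\mathfrak m_{\theta,x}(N')-\eta\qquad\text{whenever }|N'|\le K. \tag{3}$$

It also constructs a set $Z$ of frequently predicted states with

$$|Z|\le2CK,\qquad \mathbb P\{s\in N(\omega)\}\le1/C\quad\text{for every }s\notin Z. \tag{4}$$

Write $O(\theta,x)=\mathcal S_{h+1}\setminus(Z\cup N(\theta,x))$ for the remaining states.

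### 4.2 Tests and elimination

The Bellman error is $\mathcal E_\theta(x)=\widehat Q_h^\theta(x)-r(x)-P_x\widehat V^\theta_{h+1}$. Define

$$\begin{aligned}
\alpha_1(\theta)&=\Big(\theta_h-\Sigma^{-1}\mathbb E[\phi(X)(g_\theta1_{Z^c})(S')],\ -1,\ -\theta_{h+1},\ -(g_\theta(z))_{z\in Z}\Big),\\
U_1&=\Big(\phi(X),\ r(X),\ P_X\phi_{h+1}(\cdot,a_0),\ (P_X\{z\})_{z\in Z}\Big),\\
\alpha_2(\theta)&=\theta_{h+1},\qquad U_2=D_X\big[\psi_\vartheta1_{N(\omega)\setminus Z}\big].
\end{aligned}$$

The two pairs of vectors have dimensions $k_1=2d+1+|Z|$ and $k_2=d$. Since $\widehat V_{h+1}^\theta=\widehat Q_{h+1}^\theta(\cdot,a_0)+g_\theta$, every $\theta$ satisfies

$$\alpha_1(\theta)^\top U_1=\mathcal E_\theta(X)-D_X[g_\theta1_{Z^c}]. \tag{5}$$

Taking $\theta=\vartheta$ splits the on-policy Bellman error into three terms:

$$\mathcal E_\vartheta(X)=\alpha_1(\vartheta)^\top U_1+\alpha_2(\vartheta)^\top U_2+D_X[g_\vartheta1_{O(\omega)}]. \tag{6}$$

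There is one test for each term. Put $\xi=\eta^2/(4B)$, so that $\xi\|U_j\|_2\le\eta$. For $j=1,2$, let

$$\Lambda_j=\mathbb E[\lambda\,\alpha_j(\vartheta)\alpha_j(\vartheta)^\top]+\xi^2I,\qquad G_j=\mathbb E[\alpha_j(\vartheta)U_j^\top],\qquad t_j(\theta)=\|G_j\alpha_j(\theta)\|_{\Lambda_j^{-1}}.$$

The third statistic measures the gain that a candidate predicts outside its named successors:

$$t_3(\theta)=\sup_{x\in\mathcal S_h\times\mathcal A}\big\{\widetilde P_x[g_\theta1_{O(\theta,x)}]-6\bar\kappa\,\ell(x)\big\}.$$

The thresholds are $\tau_1=12\bar\kappa$, $\tau_2=20\bar\kappa\sqrt{d/C}$ and $\tau_3=7\bar\kappa+H\upsilon$.

**Algorithm 1** Elimination with predicted successors

1. Estimate $\mathrm{val}(\theta)$ to within $\eta$ for all $\theta$ by sample means. The *level* of $\theta$ is its estimate divided by $\eta$, rounded down. Set $\mathcal V\leftarrow\Theta$.
2. Let $\nu$ be uniform on the members of $\mathcal V$ of highest level. If $\mathcal V$ is empty, return any policy.
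3. For every layer, use fresh episodes from $\nu$ to construct $N$ and $Z$, and to estimate each $t_j(\theta)$ to within $\eta$ (Appendix A).
4. Delete from $\mathcal V$ every $\theta$ for which some estimate of $t_j(\theta)$ exceeds $\tau_j+\eta$.
5. If the deleted set has $\nu$-probability less than $p$, return the mixture $\nu$. Otherwise go to step 2.

## 5 ANALYSIS

Fix $\theta^\star\in\Theta$ with $|\widehat Q_h^{\theta^\star}-Q_h^\star|\le\bar\kappa$ for all $h$. Then $|\mathcal E_{\theta^\star}|\le2\bar\kappa$. We show that $\theta^\star$ passes every test, and that $\nu$ has small Bellman error if most of its members pass. In Sections 5.1–5.3, fix $\nu$, $h$, and sets satisfying (3) and (4).

### 5.1 Rarely shared successors

Let $\rho(s)=\max_a\widehat Q^{\theta^\star}_{h+1}(s,a)-\min_a\widehat Q^{\theta^\star}_{h+1}(s,a)$. Every $\theta$ satisfies $|\theta_{h+1}^{\star\top}\psi_\theta|\le\rho\le H+2\bar\kappa$.

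**Lemma 5.1 (Functions bounded by the action range).** *If $f$ is measurable and $|f|\le\rho$, then $D_xf=e(x)+\phi(x)^\top u$ for all $x$, with $\sup|e|\le4\bar\kappa$ and $\|u\|_\Sigma\le6\bar\kappa$.*

*Proof.* The case $h=H$ is trivial, since then $\rho=0$. Otherwise let $\rho^\star(s)$ be the range of $Q^\star_{h+1}(s,\cdot)$, so that $|\rho-\rho^\star|\le2\bar\kappa$. Clipping $f$ gives a function $b\rho^\star$ with $|b|\le1$ and $|f-b\rho^\star|\le2\bar\kappa$.

At layer $h+1$, let $\pi^\pm$ take a best action for $Q^\star_{h+1}$ with probability $(1\pm b)/2$, and a worst action otherwise. Let both policies act optimally afterwards. Then $Q_h^{\pi^+}(x)-Q_h^{\pi^-}(x)=P_x[b\rho^\star]$.

Assumption 3.1 now gives $P_xf=\phi(x)^\top w-e(x)$ with $\|w\|_2\le2B$ and $|e|\le4\bar\kappa$. Substituting into the definition of $\widetilde P_x$ gives the stated form with

$$u=-\Sigma^{-1}\big((\eta/B)^2w+\mathbb E[\phi(X)e(X)]\big),\qquad \|u\|_\Sigma\le2\eta+4\bar\kappa.\qquad\square$$

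The next lemma lets the test function depend on $\omega$. Its proof merges $C$ such functions into one by rejection sampling, and applies Lemma 5.1 once.

**Lemma 5.2 (Rarely shared successors).** *Let $F(\omega,s)$ be measurable, with $|F(\omega,s)|\le\rho(s)$ and $\mathbb E|F(\omega,s)|\le\rho(s)/C$ for every $s$. Every bounded $w(\omega)$ with $\mathbb E[\lambda w^2]\le1$ satisfies*

$$\big|\mathbb E[w(\omega)\,D_XF(\omega,\cdot)]\big|\le20\bar\kappa\sqrt{d/C}.$$

*Proof.* Put $b(\omega,s)=|F(\omega,s)|/\rho(s)$, with $0/0=0$, and $\bar b(s)=\mathbb Eb(\omega,s)\le1/C$. By Bernoulli's inequality,

$$\zeta(s):=\frac1C\sum_{k=0}^{C-1}(1-\bar b(s))^k\ge\frac1C\sum_{k=0}^{C-1}\Big(1-\frac kC\Big)\ge\frac12.$$

Draw independent copies $\omega_1,\dots,\omega_C$ of $\omega$, with pairs $X_1,\dots,X_C$, and independent uniform signs $\sigma_1,\dots,\sigma_C$. Define

$$f(s)=\frac1{2\zeta(s)}\sum_{k=1}^C\sigma_kF(\omega_k,s)\prod_{l<k}\big(1-b(\omega_l,s)\big).$$

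Any numbers $b_k\in[0,1]$ satisfy $\sum_kb_k\prod_{l<k}(1-b_l)\le1$, so $|f|\le\rho$. By independence,

$$\mathbb E[\sigma_kf(s)\mid\omega_k]=\frac{F(\omega_k,s)(1-\bar b(s))^{k-1}}{2\zeta(s)}.$$

Let $Y=\sum_k\sigma_kw(\omega_k)D_{X_k}f$. Summing over $k$ and using Fubini's theorem gives

$$\mathbb EY=\frac C2\,\mathbb E[w(\omega)D_XF(\omega,\cdot)].$$

For each realization of $f$, Lemma 5.1 gives

$$|Y|\le4\bar\kappa\sum_k|w(\omega_k)|+6\bar\kappa\Big\|\sum_k\sigma_kw(\omega_k)\phi(X_k)\Big\|_{\Sigma^{-1}}.$$

The last norm has second moment $C\,\mathbb E[w^2\ell(X)^2]\le Cd$. Since $C\le d$, we obtain $\mathbb E|Y|\le4\bar\kappa C+6\bar\kappa\sqrt{Cd}\le10\bar\kappa\sqrt{Cd}$. Divide by $C/2$. $\square$

### 5.2 From tests to on-policy errors

**Lemma 5.3 (Trace bound).** *For $j=1,2$ and every vector $y$,*

$$\|G_jy\|_{\Lambda_j^{-1}}\le\sup\big\{\mathbb E[w\,U_j^\top y]:\ w(\omega)\text{ bounded},\ \mathbb E[\lambda w^2]\le1\big\}. \tag{7}$$

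*Moreover,*

$$\mathbb E[\alpha_j(\vartheta)^\top U_j]\le\sqrt{k_j\big(\mathbb E[\lambda\,t_j(\vartheta)^2]+\eta^2\big)}. \tag{8}$$

*Proof.* Drop the index $j$. The left side of (7) is the supremum of $v^\top Gy$ over $\|v\|_\Lambda\le1$. For such $v$, the function $w=v^\top\alpha(\vartheta)$ is feasible in (7) and has $\mathbb E[wU^\top y]=v^\top Gy$.

For (8), the left side equals

$$\operatorname{tr}G=\operatorname{tr}(\Lambda^{-1/2}G\Lambda^{1/2})\le\sqrt k\,\|\Lambda^{-1/2}G\Lambda^{1/2}\|_F.$$

By the definition of $\Lambda$, the squared Frobenius norm is $\mathbb E[\lambda\,t(\vartheta)^2]+\xi^2\|\Lambda^{-1/2}G\|_F^2$. Apply (7) to the coordinate vectors and use $\lambda\ge1$. This bounds the last term by $\xi^2\mathbb E\|U\|_2^2\le\eta^2$. $\square$

### 5.3 The elimination certificate

**Lemma 5.4 (The true candidate passes).** *We have $t_j(\theta^\star)\le\tau_j$ for $j=1,2,3$.*

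*Proof.* Write $g=g_{\theta^\star}$. By (5), (7) and Lemma 5.1,

$$t_1(\theta^\star)\le\|\mathcal E_{\theta^\star}(X)\|_{L^2}+\|D_X[g1_{Z^c}]\|_{L^2}\le2\bar\kappa+10\bar\kappa.$$

For $t_2$, take $F(\omega,s)=\theta_{h+1}^{\star\top}\psi_\vartheta(s)\,1\{s\in N(\omega)\setminus Z\}$. By (4), this function meets the conditions of Lemma 5.2. That lemma and (7) give the claim.

For $t_3$, fix $x$ and write $\mathfrak m=\mathfrak m_{\theta^\star,x}$. By (3),

$$\widetilde P_x[g1_{O(\theta^\star,x)}]\le\mathfrak m(N(\theta^\star,x)^c)\le\mathfrak m(\mathcal N_x^c)+\eta.$$

The Hahn decomposition gives a set $E\subseteq\mathcal N_x^c$ with

$$\mathfrak m(\mathcal N_x^c)=\widetilde P_x[g1_E]=D_x[g1_E]+P_x[g1_E].$$

The first term is at most $4\bar\kappa+6\bar\kappa\ell(x)$ by Lemma 5.1. The second is at most $\upsilon(H+2\bar\kappa)$. Hence $t_3(\theta^\star)\le7\bar\kappa+H\upsilon$. $\square$

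**Lemma 5.5 (Passing implies small Bellman error).** *Suppose that $t_j(\vartheta)\le\tau_j+2\eta$ for all three $j$, with $\nu$-probability at least $1-p$. Then*

$$\mathbb E\,\mathcal E_\vartheta(X)\le106\sqrt d\,K^{1/4}\bar\kappa+H\upsilon.$$

*Proof.* The total variation norm of $D_x$ is at most $1+B/\eta$. With (5) and (7), this shows that $\lambda,t_1,t_2,t_3$ are all at most $L$. The choice of $p$ therefore gives

$$\mathbb E[\lambda t_j(\vartheta)^2]\le2(\tau_j+2\eta)^2+\eta^2\quad(j=1,2),\qquad \mathbb Et_3(\vartheta)\le\tau_3+3\eta.$$

By (8), the $j$th term of (6) has mean at most $\sqrt{2k_j}\,(\tau_j+3\eta)$ for $j=1,2$. We have $k_1\le7d\sqrt K$ and $\sqrt{d/C}\le K^{1/4}$. These two means are thus at most $57\sqrt dK^{1/4}\bar\kappa$ and $33\sqrt dK^{1/4}\bar\kappa$.

Since $g_\vartheta\ge0$, the third term of (6) is at most

$$\widetilde P_X[g_\vartheta1_{O(\omega)}]\le t_3(\vartheta)+6\bar\kappa\ell(X).$$

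Its mean is at most $16\sqrt d\,\bar\kappa+H\upsilon$. Adding the three bounds proves the lemma. $\square$

### 5.4 Proof of Theorem 3.3

There are at most $2B/\eta+2$ levels. Every round that does not return removes at least a fraction $p$ of the highest remaining level. The number of rounds is therefore at most

$$1+(2B/\eta+2)(1+p^{-1}\log|\Theta|),$$

which is polynomial. Apply Hoeffding's inequality to step 1 and Lemma A.1 to each round and layer. By a union bound, polynomially many episodes make all constructions and estimates correct with probability at least $1-\delta$.

On this event, Lemma 5.4 shows that $\theta^\star$ is never deleted. Each $\theta$ in the support of the returned $\nu$ has level at least that of $\theta^\star$. Hence

$$\mathrm{val}(\theta)\ge\mathrm{val}(\theta^\star)-3\eta\ge J^\star-4\bar\kappa.$$

The stopping rule gives the hypothesis of Lemma 5.5 at every layer. By telescoping, $\mathrm{val}(\theta)-J(\pi_\theta)$ is the sum over layers of the mean Bellman errors of $\theta$ under $\pi_\theta$. Averaging over $\nu$ gives

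$$J^\star-J(\nu)\le4\bar\kappa+106H\sqrt dK^{1/4}\bar\kappa+H^2\upsilon.$$

The choice of $\eta$ now gives (1). $\square$

Theorem 3.4 is proved in Appendix B.

## 6 DISCUSSION

**Conclusion.** Under approximate all-policy realizability, bounded branching preserves the error floor of a simulator, however many actions there are. Polynomial branching at reachable pairs raises that floor by a polynomial factor.

**Remaining gap.** We have not determined the floor for every $K$ within a single model. The statistic $t_3$ examines pairs that have never been visited, so Theorem 3.3 uses sparsity at all pairs and knowledge of their features. Theorem 3.4(a) has the same rate but exempts unreachable pairs. With sparsity everywhere, the floor lies between $H(\sqrt d+d^{1/4}\sqrt K)\kappa$ and $H\sqrt dK^{1/4}\kappa$, up to logarithms. We also do not know whether the term $H^2\upsilon$ is sharp.

**Computation.** Algorithm 1 enumerates $\Theta$, and its sample complexity is a polynomial of high degree. It improves the approximation cost in Anonymous (2027), but not their running time or their square-root regret term.

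## A ALGORITHMIC DETAILS

**Lemma A.1 (Estimation).** *Fix $\nu$, $h$ and $\delta'\in(0,1)$. With $\mathrm{poly}(d,H,1/\eta,\log(1/\delta'))$ episodes from $\nu$, one can construct sets satisfying (3) and (4) and estimate all $t_j(\theta)$ to within $\eta$, with probability at least $1-\delta'$.*

*Proof.* Use four independent batches. Each can be sized to reach any prescribed inverse-polynomial accuracy.

**Predicted supports.** The first batch estimates $\Sigma$ and $b(s)=\mathbb E[\phi(X)1\{S'=s\}]$ by sample means. On a sample of size $n$, the indicators $1\{S'=s\}$ have at most $n+1$ patterns as $s$ varies. Symmetrization and bounded differences therefore bound the error in each coordinate of $b(s)$ by $O(\sqrt{\log(nd/\delta')/n})$, uniformly in $s$.

Both $\Sigma$ and its estimate dominate $(\eta/B)^2I$. Hence we can make $\widehat P_x(s)=\phi(x)^\top\widehat\Sigma^{-1}\widehat b(s)$ lie within $\eta/(4BK)$ of $\widetilde P_x\{s\}$ for all $x$ and $s$. Let $N(\theta,x)$ consist of the states with the $K$ largest positive values of $g_\theta(s)\widehat P_x(s)$, or all states with positive value if there are fewer. Each atom of $\mathfrak m_{\theta,x}$ is estimated to within $\eta/(2K)$, which gives (3). These sets are measurable in $x$ and contain only successors seen in the first batch.

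**Frequent states.** For each of those finitely many states, the second batch estimates $\mathbb P\{s\in N(\omega)\}$ to within $1/(4C)$. Let $Z$ contain the states whose estimate is at least $3/(4C)$. Members have probability at least $1/(2C)$, and nonmembers have probability at most $1/C$. The probabilities sum to at most $K$, which gives (4).

**The third statistic.** The third batch estimates $\mathbb E[\phi(X)(g_\theta1_{Z^c})(S')]$ for every $\theta$. This yields estimates of $\alpha_1(\theta)$. It also yields estimates, uniform in $x$, of

$$\widetilde P_x[g_\theta1_{O(\theta,x)}]=\widetilde P_x[g_\theta1_{Z^c}]-\sum_{s\in N(\theta,x)\setminus Z}g_\theta(s)\widetilde P_x\{s\}.$$

Together with $\widehat\Sigma$, these determine an estimate of $t_3$.

**The other statistics.** The fourth batch estimates $\Lambda_j$ and $G_j$, using the earlier estimates of $\Sigma$ and $\alpha_1$. Inside these expectations, replace $r(X)$ by the observed reward and $P_Xf$ by $f(S')$. Replace $\widetilde P_Xf$ by $\phi(X)^\top\Sigma^{-1}\phi(X'')f(S'')$, where $(X'',S'')$ comes from an independent episode. These replacements preserve the means.

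All sampled quantities are polynomially bounded, and the logarithm of their number is polynomial. Hoeffding's inequality and a union bound therefore apply. Inversion is Lipschitz with a polynomial constant on matrices dominating $(\eta/B)^2I$ or $\xi^2I$, and the square root is $\tfrac12$-Hölder. Inverse-polynomial accuracy in the batches thus gives accuracy $\eta$ in each $t_j$. $\square$

## B INFORMATION-THEORETIC LOWER BOUNDS

This appendix proves Theorem 3.4. The actions are $\mathcal A=\{\pm1\}^m$, where $m\ge8$ is even, and one action $i$ is secret. Write $B_2$ and $B_\infty$ for unit balls, and $c_1,c_2,\dots$ for universal constants. We use two published results.

**Fact B.1** (Kashin, 1977; Garnaev and Gluskin, 1984). *For all $M,k\ge1$, there is a subspace $W\subseteq\mathbb R^M$ of dimension at most $k$ such that $\mathrm{dist}_\infty(x,W)\le c_1\sqrt{\log(eM)/k}\,\|x\|_2$ for all $x$.*

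We call such a $W$ a *width space*.

**Fact B.2** (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). *Let $\chi_1,\dots,\chi_M$ be complex functions that are bounded by one and orthonormal under a probability measure. Draw $n\ge c_2k\log^4M$ independent points $y_l$ from it. With probability at least $1-M^{-\log^3M}$, every $k$-column submatrix of $(\chi_a(y_l)/\sqrt n)_{l,a}$ has operator norm at most $\sqrt2$.*

At each layer it suffices to specify a space of functions of dimension at most $d$ that does not depend on $i$. The normalization in Section 4 then gives features with $B=2H\sqrt d$.

### B.1 Parameters and a baseline

Consider first an MDP with one state per layer, where action $i$ pays $\varepsilon_0$ and all other actions pay zero. Use the constants and a width space of dimension $d-1$. Assumption 3.1 holds for some $\varepsilon_0=\Omega(\min\{1,\kappa\sqrt{d/m}\})$, and the argument of Appendix B.5 gives loss at least $H\varepsilon_0/2$. This is the known $\sqrt d$ lower bound. It proves (2) whenever $\Gamma=O(m^2\sqrt d)$.

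In particular we may assume $\sqrt d\ge8m$. Let $q$ be the largest power of two with $q\le\sqrt d/(4m)$, and put

$$n=\lfloor\sqrt K\rfloor\ \text{ in part (a)},\qquad n=\lfloor(K-1)/q\rfloor\ \text{ in part (b)}.$$

Let $c_3\ge c_2$ be a large constant. If $n<c_3m^4$, then again $\Gamma=O(m^2\sqrt d)$. So assume $n\ge c_3m^4$. In both parts,

$$\sqrt{dn}=\Omega(\Gamma),\qquad n\le8m\sqrt d. \tag{9}$$

Finally, set $\beta=1/(4m^{5/2})$, $\gamma=m/(\beta q)=O(m^{9/2}/\sqrt d)$ and $k_0=\lfloor n/(c_3m^4)\rfloor$.

### B.2 Two transition laws for each action

**Labels.** The functions $y\mapsto\exp(\mathrm i\pi\langle a,y\rangle/4)$, $a\in\mathcal A$, are orthonormal for uniform $y\in\{\pm1\}^m$. Indeed, their inner products are $\prod_j\cos(\pi(a_j-a'_j)/4)$. Also,

$$\mathbb E\cos(\pi\langle a,y\rangle/4)=2^{-m/2},\qquad \mathbb P\{\langle a,y\rangle=0\}\in[1/\sqrt{2m},\,1/2].$$

Draw labels $y_1,\dots,y_n$ independently, put $z_{al}=\langle a,y_l\rangle$, and write $\mathrm{av}_l$ for the average over $l\in[n]$. Apply Hoeffding's inequality with deviation $1/(8\sqrt m)$ and Fact B.2. We can then fix labels such that every $a$ satisfies

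$$\mathrm{av}_l1\{z_{al}=0\}\le\tfrac23,\qquad \mathrm{av}_l\big[1\{z_{al}=0\}-\cos(\pi z_{al}/4)\big]\ge\frac1{4\sqrt m}, \tag{10}$$

and every $f\in[-1,1]^n$ satisfies

$$\big(\mathrm{av}_l\,f_l\cos(\pi z_{al}/4)\big)_{a\in\mathcal A}\in\sqrt2\,B_2+\sqrt{2/k_0}\,B_\infty. \tag{11}$$

For (11), Fact B.2 bounds the Euclidean norm of the $k_0$ largest coordinates by $\sqrt2$. Each remaining coordinate is then at most $\sqrt{2/k_0}$ in absolute value.

**Curves.** Associate with $a$ the polynomial over $\mathbb F_q$ of degree less than $m$ whose coefficients are $(1+a_j)/2\in\{0,1\}$. Let $\mathsf C_a\subseteq\mathbb F_q^2$ be its graph, as in a Reed–Solomon code. Each graph has $q$ points, and distinct graphs share fewer than $m$. Define the *live states* $\mathcal L=\mathbb F_q^2\times[n]$ and the sets

$$\mathcal T_a=\{(b,l)\in\mathcal L:\ b\in\mathsf C_a,\ z_{al}\ne0\}.$$

**Laws.** Put $Z_a=\mathrm{av}_l(z_{al}^2-1)_+$. Each $z_{al}$ is even, so (10) gives $1\le Z_a\le m^2$. Define

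$$p_a^+(b,l)=\frac{1\{b\in\mathsf C_a\}}{qnZ_a}(z_{al}^2-1)_+,\qquad p_a(b,l)=\frac{1\{b\in\mathsf C_a\}}{qnZ_a}\big(z_{al}^2-1+\cos(\pi z_{al}/4)\big).$$

Both are nonnegative and supported on $\mathcal T_a$. They repair the low-rank signed kernel proportional to $z_{al}^2-1$ in different ways. The first has total mass one, while the second loses mass. By (10) and the bound on intersections,

$$p_a(\mathcal L)\le1-\beta,\qquad p_a(\mathcal T_i)\le m/q\quad(a\ne i). \tag{12}$$

The missing mass of $p_a$ is sent to a *dead* state.

Let $\mathcal U\subseteq\mathbb R^{\mathcal A}$ be spanned by a width space of dimension at most $d/4$ and the functions

$$a\mapsto1\{b\in\mathsf C_a\},\qquad a\mapsto1\{b\in\mathsf C_a\}\,a_ja_{j'}/Z_a\qquad(b\in\mathbb F_q^2,\ j,j'\in[m]).$$

Then $\dim\mathcal U\le d/4+q^2(m^2+1)\le3d/8$.

**Lemma B.3 (Approximate linearity).** *Let $V:\mathcal L\to[0,1]$ satisfy $V\le\gamma$ outside $\mathcal T_i$. Put $Q(i)=p_i^+V$ and $Q(a)=p_aV$ for $a\ne i$. Then $\mathrm{dist}_\infty(Q,\mathcal U)=O(\gamma m^2/\sqrt n)$.*

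*Proof.* Since $a_j^2=1$, the space $\mathcal U$ contains

$$u(a)=\frac1{qZ_a}\sum_{b\in\mathsf C_a}\mathrm{av}_l\,(z_{al}^2-1)V(b,l).$$

The difference $Q(i)-u(i)$ involves only states with $z_{il}=0$. These lie outside $\mathcal T_i$, so $|Q(i)-u(i)|\le\gamma$. For $a\ne i$,

$$Q(a)-u(a)=\frac1{qZ_a}\sum_{b\in\mathsf C_a}\mathrm{av}_l\,V(b,l)\cos(\pi z_{al}/4).$$

Let $F_b=1$ for $b\in\mathsf C_i$ and $F_b=\gamma$ otherwise, so that $V(b,\cdot)\le F_b$. By (11), the inner average equals $F_b(x_b(a)+x'_b(a))$, with $\|x_b\|_2\le\sqrt2$ and $\|x_b'\|_\infty\le\sqrt{2/k_0}$. The weights satisfy

$$\frac1q\sum_{b\in\mathsf C_a}F_b\le\frac mq+\gamma\le2\gamma\quad(a\ne i),\qquad \frac1q\sum_{b\in\mathbb F_q^2}F_b\le1+q\gamma\le2q\gamma.$$

The terms $x'_b$ therefore contribute at most $2\gamma\sqrt{2/k_0}$ to each coordinate. For the terms $x_b$, Cauchy–Schwarz gives

$$\sum_{a\ne i}\Big(\frac1q\sum_{b\in\mathsf C_a}F_bx_b(a)\Big)^2\le2\gamma\cdot\frac1q\sum_bF_b\|x_b\|_2^2\le8q\gamma^2.$$

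Including coordinate $i$, we get $Q-u\in3\gamma\sqrt q\,B_2+2\gamma\sqrt{2/k_0}\,B_\infty$. The width space approximates the first part to within $O(\gamma\sqrt{qm/d})=O(\gamma d^{-1/4})$. Now use $n\le8m\sqrt d$ and the definition of $k_0$. $\square$

### B.3 The instance for part (b)

The horizon is divided into as many complete *stages* as fit. Leftover layers have one state and zero reward. A stage begins at a single start state and consists of $\lceil m/\beta\rceil$ *moves*, followed by one reward step. Every state then passes to the start of the next stage.

Every action is *open* at a start state. Action $a$ is open at a live state $s$ exactly when $s\in\mathcal T_a$. No action is open at the dead state.

- In a move, an open action $a\ne i$ follows $p_a$, and the open action $i$ follows $p_i^+$. All other actions lead to the dead state.
- In the reward step, an open action $a$ pays $\varepsilon_0|\mathsf C_a\cap\mathsf C_i|/q$, where $\varepsilon_0\le1$. All other rewards are zero.

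Each pair has at most $qn+1\le K$ successors. Playing $i$ throughout stays in $\mathcal T_i$ and earns the maximum, $\varepsilon_0$, in every stage.

Fix any Markov policy, and let $V$ be its expected remaining reward within the stage, in units of $\varepsilon_0$. Then $0\le V\le1$, and $V=0$ at the dead state. We claim that $V\le\gamma$ at live states outside $\mathcal T_i$, where $i$ is not open. At the reward step this holds because $m/q\le\gamma$. At earlier steps, (12) and induction give

$$V\le m/q+(1-\beta)\gamma=\gamma. \tag{13}$$

Use the function space spanned by the constants and the functions $(s,a)\mapsto1\{a\text{ is open at }s\}\,u(a)$ for $u\in\mathcal U$. Later stages add only a constant to the action values, and the reward step is represented exactly. At a move, Lemma B.3 and (9) bound the error by

$$O(\varepsilon_0\gamma m^2/\sqrt n)=O(\varepsilon_0m^{13/2}/\Gamma). \tag{14}$$

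Assumption 3.1 therefore holds with $\varepsilon_0=\min\{1,c_4\Gamma\kappa/m^{13/2}\}$ for a small constant $c_4$.

### B.4 The instance for part (a)

Now $qn$ may exceed $K$. We keep the stages of Appendix B.3, but stretch each move over $2m+1$ steps. Actions have no effect after the first step of a move.

**Ordinary moves.** After an open action $a\ne i$, each of the first $2m$ steps appends a fair bit to the state. The process reaches $(a,\mathbf b)$ with $\mathbf b\in\{0,1\}^{2m}$. The last step follows a law $p_{a,\mathbf b}$, chosen at random once and used in every move.

This law agrees with $p_a$ on $\mathcal T_i$ and on the dead state. The rest of $p_a$ is replaced by equal atoms, of the same total mass, at $k=\lfloor K/2\rfloor$ independent draws from its normalization. The draws are independent over $(a,\mathbf b)$. Thus $\mathbb Ep_{a,\mathbf b}=p_a$. Since $2m\le n\le\sqrt K$, the support has at most $(m-1)n+1+k\le K$ states.

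**The secret move.** After the open action $i$, the process samples from $p_i^+$ by descending a binary tree, padded with deterministic steps. This is possible because $|\mathcal T_i|\le qn\le d/32\le2^m$. The tree uses at most $qn$ additional states per layer, whose names do not depend on $i$. Unused tree states lead to the dead state.

The states $(i,\mathbf b)$ and their prefixes remain in the state space but are unreachable. Their last step follows $p_i^+$. These are the only transitions that may have more than $K$ successors.

**Sampling error.** For $V\in[0,\gamma]^{\mathcal L}$, put $e_V(a,\mathbf b)=(p_{a,\mathbf b}-p_a)V$ for $a\ne i$, and $e_V(i,\mathbf b)=0$. Let $S=|\mathcal L|=q^2n$. We claim that with probability at least $1/2$, every such $V$ satisfies

$$e_V\in2\gamma\sqrt{mS/k}\;B_2+2\gamma\sqrt{m/k}\;B_\infty. \tag{15}$$

By convexity it suffices to treat the $2^S$ vertices $V$. For a fixed vertex, the coordinates of $e_V$ are independent and sub-Gaussian with variance proxy $v=\gamma^2/(4k)$. Each therefore satisfies $\mathbb E\exp(e_V^2/(4v))\le\sqrt2$. On a fixed set of at most $S$ coordinates, Markov's inequality shows that the sum of squares exceeds $16vmS$ with probability at most $2^{S/2}e^{-4mS}$.

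There are at most $2^{3mS}$ nonempty sets of this kind. A union bound over sets and vertices has total failure probability less than $1/2$. Separating the $S$ largest coordinates from the others proves (15).

**Realizability.** Fix laws satisfying (15). They preserve the masses in (12), so (13) still holds. The sampling error of a value function involves only its values outside $\mathcal T_i$, so (15) applies to it.

At the first layer of a move and at the reward step, use the function space of Appendix B.3. At the other layers, use the span of:

- the constants and the indicators of the tree states;
- the functions $u(a)$, $u\in\mathcal U$, on states of the form $(a,\text{bits})$;
- a width space of dimension at most $d/4$ on those states.

The dimension is at most $1+d/32+3d/8+d/4\le d$.

Values at tree states are represented exactly. At a state $(a,\text{bits})$, the within-stage value is the quantity $Q(a)$ of Lemma B.3, plus the average of $e_V(a,\cdot)$ over completions of the bits. The same formula, with no bits fixed, gives the value of an open action $a$.

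Averaging over disjoint groups of coordinates increases neither norm in (15). By Fact B.1, the additional approximation error, in units of $\varepsilon_0$, is

$$O\Big(\gamma\sqrt{mS/k}\,\sqrt{m/d}+\gamma\sqrt{m/k}\Big)=O\big(\gamma\sqrt{n/K}\big)=O(\gamma/\sqrt n).$$

Here we used $S\le dn/(16m^2)$, $m\le n$ and $K\ge n^2$. Thus (14) holds again, and the same choice of $\varepsilon_0$ works after decreasing $c_4$.

### B.5 Proof of Theorem 3.4

Let $M_0$ be the MDP with zero rewards in which every open action $a$ makes an ordinary move, with final law exactly $p_a$. It does not depend on $i$. Run the learner for $T$ episodes, and then run its output for one more. Draw $i$ uniformly. In part (a), also draw the random laws $p_{a,\mathbf b}$.

Call the run *informative* if one of the following happens:

1. action $i$ is played;
2. a reward step is reached in a live state;
3. in part (a), the same string $\mathbf b$ occurs twice.

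Until the run becomes informative, its observations have the same law as under $M_0$. In part (a) this holds because the laws $p_{a,\mathbf b}$ are independent, have mean $p_a$, and are each used at most once.

Under $M_0$, a stage reaches its reward step in a live state with probability at most $(1-\beta)^{m/\beta}\le2^{-m}$. The run has $(T+1)H\le2^m/128$ steps. It is therefore informative with probability at most

$$2(T+1)H\,2^{-m}+((T+1)H)^2\,2^{-2m}\le1/50.$$

The last episode earns zero in an uninformative run, and never earns more than $J^\star$. Conditioning on (15) at most doubles the probability above. Hence some admissible instance has $\mathbb EJ(\widehat\pi)\le J^\star/25$. For the baseline of Appendix B.1, the same argument applies with only the first event.

A stage has at most $12m^{9/2}\le5m^5\le H$ steps, so $J^\star\ge\varepsilon_0H/(24m^{9/2})$. Substituting $\varepsilon_0=\min\{1,c_4\Gamma\kappa/m^{13/2}\}$ proves (2). $\square$
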